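# How many core variables does a principal component need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The blinding procedure selects a few variables, replaces the others by their conditional expectations, and accepts the selection if the principal components turn by a small angle. In this article we determine how small that angle can always be made. If the first component explains at least a proportion $\rho\ge 4/5$ of the variance, then some $d\ge2$ variables recover it within the angle
$$\arctan\frac{1-\rho}{2\rho\sqrt{d(d-1)}},$$
in every dimension and for every distribution. An equicorrelated Gaussian vector attains this bound. The formula is asymptotically exact in $d$ for all $\rho\ge1/2$, whereas for $\rho<1/2$ no number of variables guarantees less than $90^\circ$. The proof uses a second-order refinement of the barrier bound for real-rooted polynomials. We also treat several components at once and give the extremal examples.

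## 1. Introduction

A principal component is easier to interpret when a few variables account for it. Gimenez and Giussani (2018), building on Fraiman, Justel and Svarc (2008), proposed to find such variables by *blinding*. One keeps a subset of the coordinates, replaces the rest by their regression on that subset, and recomputes the components. The subset is enlarged until the angle between the original and the blinded components falls below a threshold, by default at most $25^\circ$. The aim of this article is to find out how many variables this rule can require.

For Gaussian vectors, blinding is linear and the blinded covariance is a Nyström approximation. Most work on the linear problem measures the size of the residual. McCabe (1984) introduced criteria of this kind. Deshpande et al. (2006) and Guruswami and Sinop (2012) bounded the trace of the residual by volume sampling. Boutsidis, Drineas and Magdon-Ismail (2014) bounded its spectral norm and used equicorrelated matrices for lower bounds. Cai, Xu and Xu (2023) obtained further spectral bounds from interlacing polynomials.

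Eigenspaces of Nyström approximations were studied by Gittens (2011) and by Homrighausen and McDonald (2016). Recently, Bhattacharjee, Musco and Rutkowski (2026) gave sublinear-time algorithms that approximate eigenvectors from sampled columns. A spectral bound on the residual, combined with the theorems of Davis and Kahan (1970), yields an angle of order $1/d$ for $d$ variables. To our knowledge, the optimal angle for a given $d$ has not been determined, even in the linear case.

We find it exactly, for every $d$ and with arbitrary regression functions, when the first component explains at least 80% of the variance. We also locate a sharp threshold at 50%. At or above it, three variables always meet the $25^\circ$ rule for the first component. Below it, no fixed number of variables does.

We take two ideas from the work on restricted invertibility: the barrier method of Batson, Spielman and Srivastava (2012), and the interlacing families of Marcus, Spielman and Srivastava (2015), in the form given by Ravichandran (2016). We apply them to an indefinite matrix designed to control the eigenvector directly. To reach the exact constant we strengthen the barrier bound by a quadratic term.

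Section 2 contains the definitions and the results, Section 3 the examples that give the lower bounds, and Section 4 the conclusions. The upper bounds are proved in the Appendix.

## 2. The worst-case angle: Definitions and properties

### 2.1 Population version

Let $\mathbf X\in\mathbb R^p$ have covariance matrix $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $\alpha^1,\dots,\alpha^p$. Put
$$\tau_r=\sum_{k>r}\lambda_k,\qquad g_k=\min_{j\ne k}|\lambda_j-\lambda_k|.$$

**Assumption H.** $\mathbb E\|\mathbf X\|^2<\infty$, $\Sigma$ is positive definite and $\lambda_1>\lambda_2$.

This is assumed throughout. For $1\le d<p$, let $\mathcal I_d$ be the family of subsets of $\{1,\dots,p\}$ with $d$ elements. For $I\in\mathcal I_d$, the blinded vector is $\mathbf Y^I=\mathbb E(\mathbf X\mid\mathbf X[I])$, and $\Sigma(I)$ denotes its covariance matrix. The matrix $R=\Sigma-\Sigma(I)$ is the covariance of $\mathbf X-\mathbf Y^I$. Hence, in the positive semidefinite order,
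$$0\preceq R\preceq\Sigma,\qquad\text{and the rows of $R$ indexed by $I$ vanish.}\tag{2.1}$$

Let $\theta^k(I)\in[0^\circ,90^\circ]$ be the angle between the $k$-th principal axes of $\Sigma$ and of $\Sigma(I)$. If the latter is not unique, we take the largest possible angle. With signs aligned, the objective function of the blinding procedure is $h^k(I)=2-2\cos\theta^k(I)$.

**Local approach**

For $0<\rho<1$ define
$$\Theta_d(\rho)=\sup\ \min_{I\in\mathcal I_d}\theta^1(I).$$
The supremum is over all $p>d$ and all distributions on $\mathbb R^p$ that satisfy H and $\lambda_1\ge\rho\operatorname{tr}\Sigma$.

**Theorem 2.1.** *Let $T=(1-\rho)/\rho$.*

*(i) If $\rho\ge4/5$, then $\tan\Theta_1(\rho)=T$ and*
$$\tan\Theta_d(\rho)=\frac{T}{2\sqrt{d(d-1)}}\qquad\text{for every }d\ge2.\tag{2.2}$$
*The supremum is attained by an equicorrelated Gaussian vector of dimension $\max(2,2d-1)$.*

*(ii) If $\rho\ge1/2$, then $d\,\Theta_d(\rho)\to T/2$ as $d\to\infty$, with the angle in radians. Moreover $\Theta_3(\rho)\le22.5^\circ$, whereas $\Theta_2(1/2)\ge30^\circ$.*

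*(iii) If $\rho<1/2$, then $\Theta_d(\rho)=90^\circ$ for every $d$.*

For $\rho\ge4/5$, the number of variables that guarantees an angle of at most $\gamma$ is therefore $1$ if $T\le\tan\gamma$. Otherwise it is exactly
$$\left\lceil\tfrac12\Big(1+\sqrt{1+T^2\cot^2\gamma}\Big)\right\rceil .$$

*Table 1. The angle $\Theta_d(\rho)$, in degrees.*

| | $d=1$ | $d=2$ | $d=3$ | $d=5$ | $d=10$ |
|---|---|---|---|---|---|
| $\rho=0.8$ | 14.04 | 5.05 | 2.92 | 1.60 | 0.75 |
| $\rho=0.9$ | 6.34 | 2.25 | 1.30 | 0.71 | 0.34 |

The failure in (iii) comes from a second component that competes with the first. If the second eigenvalue is small, there is an exact bound however little variance the first component explains.

**Theorem 2.2.** *Scale $\mathbf X$ so that $\lambda_1=1$. If*
$$2\lambda_2\Big(1+\frac{\tau_1}{d}+\frac{d-1}{\tau_1}\Big)\le1,$$
*then some $I\in\mathcal I_d$ satisfies*
$$\tan^2\theta^1(I)\le\frac{\lambda_2\big(\tau_1-(d-1)\lambda_2\big)}{d}.$$
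*For positively equicorrelated Gaussian vectors, equality holds for every $I$.*

**Global approach**

A single subset can serve all the well separated components.

**Theorem 2.3.** *Let $0\le r<d$ and $\eta=\tau_r/(\sqrt d-\sqrt r)^2$. There is $I\in\mathcal I_d$ such that, for every $k$ with $g_k>\eta$,*
$$\theta^k(I)\le\tfrac12\arcsin(\eta/g_k).\tag{2.3}$$
*Conversely, let $d\ge3$ and $0<\kappa\le1$. There are Gaussian vectors with $\tau_2/g_1=\kappa$ for which $\min_{I\in\mathcal I_d}\theta^1(I)$ is arbitrarily close to $\frac12\arcsin\frac{\kappa}{d-1}$.*

Inequality (2.3) needs only the known barrier bound and a Davis–Kahan argument. The converse shows that its leading constant is optimal.

**Remark.** In all three theorems, the subset given by the proof depends only on $\Sigma$. It works simultaneously for all distributions with that covariance matrix.

### 2.2 Empirical version

The upper bounds use only (2.1). Suppose that a sample is blinded by least squares on a linear space of functions of $\mathbf X[I]$ that contains the constants and the coordinates in $I$. Then (2.1) holds for the empirical covariance matrices. The bounds are thus valid for every sample whose covariance matrix satisfies H, with the sample eigenvalues and no error term.

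## 3. Some extremal examples

We write $x'$ for the transpose of $x$ and $\mathrm{Id}$ for the identity matrix. Examples 2 and 3 use a standard perturbation fact. Let $P$ be the orthogonal projection onto a plane, and let $M_\varepsilon\to M$ be symmetric matrices. If the compression of $M$ to the plane has distinct eigenvalues, then the first principal axis of $P+\varepsilon M_\varepsilon$ converges to that of the compression as $\varepsilon\downarrow0$.

### 3.1 Example 1

Let $v=p^{-1/2}(1,\dots,1)'$ and $0<a<1$. Let $\mathbf X$ be Gaussian with $\Sigma=vv'+a(\mathrm{Id}-vv')$.

Write $\mathbf 1_I$ for the indicator vector of $I$. Let $Q$ be the projection onto the vectors that are supported on $I$ and have sum zero. Then
$$\Sigma(I)=\frac{\Sigma\mathbf 1_I\mathbf 1_I'\Sigma}{\mathbf 1_I'\Sigma\mathbf 1_I}+aQ .$$
The two terms have orthogonal ranges, and the nonzero eigenvalue of the first exceeds $a$. The blinded component is therefore proportional to $\Sigma\mathbf 1_I$, and
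$$\tan\theta^1(I)=a\sqrt{(p-d)/d}\qquad\text{for all }I\in\mathcal I_d .$$

This is the equality case of Theorem 2.2. Taking $p=2d-1$ and $a=T/(2d-2)$ shows that the right side of (2.2) is a lower bound for $\tan\Theta_d(\rho)$ whenever $\rho\ge1/2$. For $d=1$ and $\rho>1/2$, take $p=2$ and $a=T$.

### 3.2 Example 2

Let $n\ge d\ge2$ and number the coordinates $0,\dots,n$. Put $e=(1,0,\dots,0)'$ and $f=n^{-1/2}(0,1,\dots,1)'$, and let $P$ project onto their span. For $g>0$ and $0<\varphi<90^\circ$, let $v=f\cos\varphi+e\sin\varphi$. Let $\mathbf X$ be Gaussian with
$$\Sigma=P+\varepsilon\,(g\,vv'+\mathrm{Id}-P).$$
Then $\alpha^1=v$ and $\tau_2/g_1=(n-1)/g$. The first component explains at least half of the variance exactly when $g\ge n-1$.

Let $\varepsilon\downarrow0$. If $0\notin I$, then $\Sigma(I)\to ff'$, so $\theta^1(I)\to\varphi$.

If $0\in I$, let $J$ be the complement of $I$. The block of $R$ on $J$ is the inverse of the block of $\Sigma^{-1}$ on $J$, and $\varepsilon\Sigma^{-1}\to\mathrm{Id}-P$. Hence $R/\varepsilon$ converges, and
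$$PRP/\varepsilon\to s\,ff',\qquad s=\frac{n-d+1}{d-1}.$$
So $\theta^1(I)$ tends to the angle $\theta$ between $v$ and the first axis of $g\,vv'-s\,ff'$. This angle satisfies
$$\cot2\theta=\frac{g-s\cos2\varphi}{s\sin2\varphi}.$$

We make two choices of the parameters.

- For $d=n=2$, $g=1$ and $\varphi=30^\circ$, we get $\theta=30^\circ$. Thus $\Theta_2(1/2)\ge30^\circ$.
- For $d\ge3$, take $g=(n-1)/\kappa$ and $\cos2\varphi=s/g\le1/2$. Then $\sin2\theta=s/g$ and $\theta\le15^\circ<\varphi$. Letting $n\to\infty$ proves the converse in Theorem 2.3.

With $\kappa=1$, these choices also show that (2.2) is false at $\rho=1/2$ for every $d\ge2$. The formula would give $\Theta_2(1/2)<20^\circ$ and $\sin2\Theta_d(1/2)=4\sqrt{d(d-1)}/(2d-1)^2<1/(d-1)$.

### 3.3 Example 3

Here the regressions are nonlinear. Let $p$ be a multiple of $3$, and put
$$v=p^{-1/2}(1,\dots,1)',\qquad w=(2p)^{-1/2}(1,1,-2,\dots,1,1,-2)'.$$
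Let $S_1,S_2,S_3$ be symmetric random signs and let $\xi$ be uniform on $[-1,1]^p$, all independent. Define
$$\mathbf W=S_3v+\xi,\qquad \mathbf X=S_1v+(1+\varepsilon^2/2)^{1/2}S_2w+\varepsilon\mathbf W .$$
Then
$$\Sigma=(1+\varepsilon^2)vv'+(1+\varepsilon^2/2)ww'+(\varepsilon^2/3)\,\mathrm{Id}.$$
So $\alpha^1=v$, and the proportion of variance that it explains tends to $1/2$ as $\varepsilon\downarrow0$.

For each $i$, the four numbers $\pm v_i\pm w_i$ are distinct. Hence, for small $\varepsilon$, the single variable $X[i]$ determines $S_1$, $S_2$ and $W[i]$. It follows that
$$\Sigma(I)=vv'+ww'+\varepsilon^2\big(\tfrac12ww'+B_I\big),\qquad B_I=\operatorname{Cov}\big(\mathbb E(\mathbf W\mid\mathbf W[I])\big).$$

The vector $\mathbb E(\xi\mid\mathbf W[I])$ is supported on $I$ and has entries in $[-1,1]$. Also, $\mathbb E(S_3\mid\mathbf W[I])=0$ when $|W[i]|<1-p^{-1/2}$ for all $i\in I$, an event of probability $(1-p^{-1/2})^d$. Therefore $v'B_Iv$ and $w'B_Iw$ tend to zero as $p\to\infty$, uniformly in $I\in\mathcal I_d$.

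Taking first $p$ large and then $\varepsilon$ small brings every blinded first axis arbitrarily close to $w$, which is orthogonal to $v$. This proves Theorem 2.1(iii).

## 4. Conclusions

When the first component explains at least half of the variance, a number of variables that does not depend on the dimension recovers it to any prescribed accuracy. From 80% on, we know that number exactly. In that range the least favorable distribution is Gaussian, so nonlinear regressions cost nothing in the worst case.

The results also bear on how a selection should be read. Above the 50% threshold, three variables pass the $25^\circ$ rule for the first component under every distribution, including exchangeable ones. Passing the rule is therefore no evidence that the selected variables are special. The angle $\Theta_d(\rho)$ is a benchmark against which an observed angle can be compared.

For $1/2\le\rho<4/5$ we have determined $\Theta_d(\rho)$ only asymptotically in $d$. Example 2 shows that (2.2) does not extend to the whole of that interval.

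## Appendix: Proofs of the theorems

We use three known facts.

**(F1)** (Laguerre's inequality.) If $\sum_jc_jy^j$ has only real roots, then $(j+1)c_{j-1}c_{j+1}\le j\,c_j^2$ for all $j\ge0$. Coefficients out of range are zero.

**(F2)** (Markov's lemma.) If the roots of two real-rooted polynomials interlace, so do the roots of their derivatives.

**(F3)** (Ravichandran, 2016, Theorem 2.3, applied to $-H$.) Let $H$ be a real symmetric $p\times p$ matrix and let $d<p$. Suppose that the $d$-th derivative of $y\mapsto\det(y\,\mathrm{Id}+H)$ has no positive root. Then there is $I\in\mathcal I_d$ such that $x'Hx\ge0$ for all $x$ that vanish on $I$.

Let $\omega(x)=x^2$ for $x\ge0$ and $\omega(x)=\frac34x^2$ for $x<0$. For an integer $N\ge0$ define
$$\pi_t(u)=1-Nu-N\omega(u-t),\qquad F_t(u)=\pi_t(u)/u\quad(u>0).$$
We begin with the following Proposition. With $\omega$ deleted, it is the usual barrier bound (Ravichandran, 2016, Proposition 3.1, iterated).

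**Proposition.** *Let $0\le N<n$, and let $u_1,\dots,u_n>0$ have sum $1$. There is $t\in[0,1]$ with $Nt\le1$ such that the $N$-th derivative $f$ of $\prod_k\big(y+F_t(u_k)\big)$ satisfies*
$$0<f'(y)\le f(y)\qquad\text{for all }y\ge0 .$$

**Proof.** If $N=0$, then $f'(y)/f(y)=\sum_k1/(y+1/u_k)\le1$. So let $N\ge1$.

Call $a\in\mathbb R^n$ *balanced* if the polynomial $q(y)=\prod_k(y+a_k)=\sum_jq_jy^j$ has two properties: $q^{(N)}$ has only negative roots, and $q^{(N+1)}(0)=q^{(N)}(0)$. In that case $(N+1)q_{N+1}=q_N>0$. In Steps 1 to 3, $a$ is a fixed balanced vector.

For a given $k$, let $c_j$ be the coefficients of $q(y)/(y+a_k)$. This polynomial interlaces $q$, so $c_N>0$ by (F2). Put
$$b_k=\frac{c_{N-1}}{c_N},\qquad w_k=\frac{c_N}{q_N}=\frac1{a_k+b_k}>0,\qquad\epsilon_k=\frac{b_k}N-1 .$$
Comparing the coefficients of $y^N$ and $y^{N-1}$ in $\sum_kq(y)/(y+a_k)=q'(y)$ gives $\sum_kw_k=1$ and $\sum_kw_kb_k=N$. Thus
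$$\sum_kw_k=1,\qquad\sum_kw_k\epsilon_k=0.\tag{A.1}$$

*Step 1. If $a_k\le0$, then $0<w_k(1+\epsilon_k)\le\epsilon_k$.*

Here $b_k=1/w_k-a_k>0$, so (F1) gives $(N+1)c_{N+1}/c_N\le N/b_k$. Since $q_{N+1}=c_N+a_kc_{N+1}$,
$$a_k+b_k=\frac{(N+1)q_{N+1}}{c_N}\ge N+1+\frac{Na_k}{b_k}=1+\frac{N(a_k+b_k)}{b_k}.$$
Multiplying by $w_k$ yields $1\ge w_k+1/(1+\epsilon_k)$, which is the claim.

*Step 2. For $a_k>0$ put $s_k=1/(N+a_k)$. There is $t\in[0,1/N]$ such that*
$$s_k-\epsilon_k^+\le t\le s_k+\epsilon_k^-\qquad\text{whenever }a_k>0,\tag{A.2}$$
*where $\epsilon^\pm=\max(\pm\epsilon,0)$.* We call such a $t$ a *pivot* of $a$. The pivots form a closed interval.

The $k$-th interval in (A.2) contains $s_k$, which lies in $[0,1/N]$. Finitely many intervals that meet pairwise have a common point. So it suffices to prove
$$s_k-s_l\le\epsilon_k^++\epsilon_l^-\qquad\text{when }0<a_k\le a_l,\ k\ne l.\tag{A.3}$$

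Let $m_j$ be the coefficients of $q(y)/\big((y+a_k)(y+a_l)\big)$. If $n\ge N+2$, then $m_N>0$ by (F2). If $n=N+1$, then $m_N=0$ and $m_{N-1}=1$. By (F1),
$$D:=m_{N-1}^2-m_{N-2}m_N\ge m_{N-1}^2/N .$$
We have $b_k=(m_{N-2}+a_lm_{N-1})/(m_{N-1}+a_lm_N)$ with a positive denominator, and symmetrically for $b_l$. Hence
$$b_k-b_l=\frac{(a_l-a_k)D}{(m_{N-1}+a_km_N)(m_{N-1}+a_lm_N)}\ge0,\qquad m_{N-1}-b_km_N=\frac D{m_{N-1}+a_lm_N}\ge0 .$$

If $b_k\le0$, then $b_l\le0$. So $\epsilon_l^-\ge1\ge s_k$, and (A.3) holds.

If $b_k>0$, then $m_{N-1}>0$ and $0\le m_N/m_{N-1}\le1/b_k$. Therefore
$$b_k-b_l\ge\frac{\psi(b_k)}N,\qquad\text{where }\psi(b)=\frac{(a_l-a_k)b^2}{(b+a_k)(b+a_l)} .$$
For $b>0$ we have $\psi'(b)=a_l^2/(b+a_l)^2-a_k^2/(b+a_k)^2\in[0,1]$. Consequently
$$s_k-s_l=\frac{\psi(N)}{N^2}\le\frac{\psi(b_k)+(N-b_k)^+}{N^2}\le(\epsilon_k-\epsilon_l)+\epsilon_k^-=\epsilon_k^+-\epsilon_l ,$$
which proves (A.3).

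*Step 3. Let $t$ be a pivot of $a$, and put $u_k^*=w_k(1+Nt\epsilon_k)$. If $u>0$ and $a_k>F_t(u)$, then $u>u_k^*$.*

We drop the index $k$ and may assume $u^*>0$. On each side of $t$,
$$F_t(u)=(1-cNt^2)/u-cNu+\text{constant},\qquad c\in\{3/4,1\}.$$
As $Nt^2\le1$, the function $F_t$ is strictly decreasing. So it suffices to show that $a\le F_t(u^*)$.

The relation $w(a+b)=1$ gives
$$u^*a=1-Nu^*-N\epsilon(u^*-t),\qquad u^*-t=w\big(1-t(N+a)\big).$$
By the first identity, we must prove
$$\epsilon\,(u^*-t)\ge\omega(u^*-t).\tag{A.4}$$
When $a>0$, the second identity reads $u^*-t=(s-t)/(1+Ns\epsilon)$, where $1+Ns\epsilon=s/w>0$. There are three cases.

- If $a\le0$, then $u^*-t\ge0$ by the second identity, and $u^*\le w(1+\epsilon)\le\epsilon$ by Step 1. So $0\le u^*-t\le\epsilon$, and (A.4) holds.
- If $a>0$ and $\epsilon\ge0$, then $0\le s-t\le\epsilon$ by (A.2). Again $0\le u^*-t\le\epsilon$.
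- If $a>0$ and $\epsilon<0$, then (A.2) and $u^*>0$ give $0\le t-s\le|\epsilon|<1/(Nt)$. Consider the concave function $x\mapsto x(1-Nsx)$. At $x=t-s$ it is at least $(t-s)(1-Nt^2/4)$, and at $x=1/(Nt)$ it equals $(t-s)/(Nt^2)$. Both values are at least $\frac34(t-s)$. Hence $|\epsilon|(1+Ns\epsilon)\ge\frac34(t-s)$. This says $|\epsilon|\ge\frac34(t-u^*)\ge0$, and (A.4) follows.

*Step 4. A fixed point.*

For $t\in[0,1/N]$, let $f_t$ be the $N$-th derivative of $\prod_k(y+F_t(u_k))$. To the right of the largest root of $f_t$, the ratio $f_t'/f_t$ decreases strictly from $\infty$ to $0$. It equals $1$ at a unique point $\sigma(t)$ there, and $\sigma$ is continuous. The vector $a(t)$ with coordinates $F_t(u_k)+\sigma(t)$ is balanced.

Consider the set of $t$ for which $a(t)$ has a pivot $\ge t$, and the set of $t$ for which it has a pivot $\le t$. Both sets are closed, because all the quantities in (A.2) are continuous and the condition $a_k>0$ is open. By Step 2 they cover $[0,1/N]$. The first contains $0$ and the second contains $1/N$, so they intersect. Since the pivots form an interval, some $t$ is itself a pivot of $a(t)$.

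Suppose that $\sigma(t)>0$ for this $t$. Then Step 3 gives $u_k>u_k^*$ for all $k$. This is impossible, since $\sum_ku_k^*=1=\sum_ku_k$ by (A.1). Hence $\sigma(t)\le0$, so $f_t>0$ and $0<f_t'/f_t\le1$ on $[0,\infty)$. $\square$

We record three consequences. Let $Q(y)=\prod_k(y+F_t(u_k))$ and $G(y)=(y-N-1)Q(y)$. For $y>0$,
$$Q^{(N)}=f>0,\tag{A.5}$$
$$G^{(N+1)}=yf'+(N+1)(f-f')>0,\tag{A.6}$$
$$(yG)^{(N+2)}=yG^{(N+2)}+(N+2)G^{(N+1)}>0.\tag{A.7}$$
In the last line, $G^{(N+2)}(y)>0$ by (A.6) and Rolle's theorem.

From now on $v=\alpha^1$. By (2.1), every vector $Rx$ vanishes on $I$. Also, since $0\preceq\Sigma^{-1/2}R\Sigma^{-1/2}\preceq\mathrm{Id}$,
$$R\Sigma^{-1}R\preceq R.\tag{A.8}$$

**Proof of Theorems 2.1(i) and 2.2.** Example 1 gives the lower bounds and the equality cases. For the upper bounds, scale so that $\lambda_1=1$. Write $\tau=\tau_1$, $N=d-1$ and $u_k=\lambda_k/\tau$ for $k\ge2$. Take $t$ from the Proposition and put
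$$H=-d\,vv'+\sum_{k\ge2}F_t(u_k)\,\alpha^k(\alpha^k)' .$$
By (A.6) and (F3), there is $I\in\mathcal I_d$ with $x'Hx\ge0$ for all $x$ that vanish on $I$.

Let $\mu$ be the largest eigenvalue of $\Sigma(I)$ and let $z$ be any corresponding unit eigenvector. Write $z_k=z'\alpha^k$, and let $\theta$ be the angle between the axes of $z$ and $v$.

*A lower bound on $\mu$.* Since $F_t(u)\le1/u$, we have $H\preceq\tau\Sigma^{-1}-(d+\tau)vv'$. Taking $x=Rv$ and using (A.8) gives $(d+\tau)(v'Rv)^2\le\tau\,v'Rv$. Thus
$$\mu\ge1-v'Rv\ge\frac d{d+\tau}.\tag{A.9}$$
Under the hypothesis of either theorem, this implies $\mu>\lambda_2$.

*A bound on the angle.* We may assume $\theta>0$. From $\mu zz'\preceq\Sigma(I)\preceq\Sigma$ we get $\mu\,z'\Sigma^{-1}z\le1$. That is,
$$0<S:=\sum_{k\ge2}\frac{\mu-\lambda_k}{\lambda_k}z_k^2\le(1-\mu)z_1^2 .$$
Put $L=\mu/\tau$. Let $U$ be a random variable that takes the value $u_k$ with probability $(\mu-\lambda_k)z_k^2/(\lambda_kS)$. Then
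$$\tan^2\theta=\frac S{z_1^2}\,\nu,\qquad\text{where }\nu=\mathbb E\frac U{L-U}.$$
The vector $x=Rz=(\Sigma-\mu\,\mathrm{Id})z$ vanishes on $I$. For this vector, $x'Hx\ge0$ gives
$$S\tau^2\,\mathbb E\big[\pi_t(U)(L-U)\big]\ge d(1-\mu)^2z_1^2\ge\frac{dS^2}{z_1^2}.$$
Therefore
$$d\tan^2\theta\le\tau^2\,\nu\;\mathbb E\big[\pi_t(U)(L-U)\big].\tag{A.10}$$

*End of the proof of Theorem 2.2.* Let $\Lambda=\tau U\in[0,\lambda_2]$ and $\beta=\mathbb E\Lambda/\lambda_2\le1$. Since $\pi_t(u)\le1-Nu$, the right side of (A.10) is at most
$$\mathbb E\frac\Lambda{\mu-\Lambda}\cdot\mathbb E\big[(\tau-N\Lambda)(\mu-\Lambda)\big].$$
Both expectations are positive, and both integrands are convex in $\Lambda$. Bounding the integrands by their chords on $[0,\lambda_2]$ gives
$$d\tan^2\theta\le\frac{\beta\lambda_2}{\mu-\lambda_2}\Big(\tau\mu-\beta\lambda_2\big(\tau+N(\mu-\lambda_2)\big)\Big).$$
The hypothesis and (A.9) give $2\lambda_2(1/\mu+N/\tau)\le1$. Hence the right side increases with $\beta$ on $[0,1]$. At $\beta=1$ it equals $\lambda_2(\tau-N\lambda_2)$, as required.

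*End of the proof of Theorem 2.1(i).* Now $\lambda_2\le\tau\le T\le1/4$. For $d=1$, Theorem 2.2 applies and gives $\tan^2\theta\le\lambda_2\tau\le T^2$.

Let $d\ge2$. By (A.9), $L\ge16d/(4d+1)$. So $L\ge3.55$, and $L\ge3.6$ if $N\ge2$. We will find a number $A$ such that
$$\pi_t(u)(L-u)\le A-NA^2\frac u{L-u}\qquad\text{for }0\le u\le1.\tag{A.11}$$
This suffices, because (A.10) then yields
$$d\tan^2\theta\le\tau^2\big(A\nu-N(A\nu)^2\big)\le\frac{T^2}{4N}.$$

Put
$$r_1=2L+\frac1N-2t,\qquad r_0=\frac L{Nr_1},\qquad A=L-2t+r_0 .$$
Expanding both sides verifies the identity
$$A(L-u)-NA^2u=(1-Nu)(L-u)^2-N\big[(u-t)^2-(r_0-t)^2\big](r_1-u).$$
So (A.11) is equivalent to
$$\big[(u-t)^2-(r_0-t)^2\big]\,C(u)\le\omega(u-t),\tag{A.12}$$
where
$$C(u)=\frac{r_1-u}{(L-u)^2}=\frac2{L-u}+\frac{u+1/N-2t}{(L-u)^2}>0 .$$
We check (A.12) in three cases.

- Let $u<t$. If $u\ge r_0$, the bracket is not positive. Otherwise $u<r_0\le L/(2L-1)<0.6$, and $u+1/N-2t\le1-u$. Then $C(u)\le(8.1-3u)/(3.55-u)^2$. This bound increases on $[0,0.6]$ and is below $3/4$ at $u=0.6$.
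- Let $u\ge t$ and $N\ge2$. Then $C(u)\le2/2.6+1.5/2.6^2<1$.
- Let $u\ge t$ and $N=1$, and put $\zeta=(0.3-t)^+$. Then $C(u)\le2/2.55+(2-2t)/2.55^2\le1+\zeta/3$. Also $r_0\ge L/(2L+1)>0.4$. So if $\zeta>0$, then $(r_0-t)^2\ge(\zeta+0.1)^2\ge0.4\,\zeta$. Since $(u-t)^2\le1$, the bracket is at most $(1-0.4\,\zeta)(u-t)^2$, whether or not $\zeta$ vanishes. Finally, $(1-0.4\,\zeta)(1+\zeta/3)\le1$.

This proves (A.12). $\square$

**Proof of Theorem 2.3.** The converse was proved in Example 2. For (2.3), put
$$s=\frac{\sqrt{dr}-r}{\tau_r},\qquad Z=\sum_{k=1}^p\frac1{s+1/\lambda_k}.$$
Bounding the first $r$ terms by $1/s$ and the others by $\lambda_k$ gives $Z\le\tau_r\sqrt d/(\sqrt d-\sqrt r)$.

Apply the Proposition with $N=d$, $n=p$ and $1/u_k=Z(s+1/\lambda_k)$. Let $H=\sum_kF_t(u_k)\alpha^k(\alpha^k)'$, so that $H\preceq Z\Sigma^{-1}+(Zs-d)\,\mathrm{Id}$. By (A.5) and (F3), there is $I\in\mathcal I_d$ such that
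$$x'\Sigma^{-1}x\ge(d/Z-s)\|x\|^2\ge\|x\|^2/\eta$$
for all $x$ that vanish on $I$. With (A.8) this gives $R^2\preceq\eta R$, and hence $0\preceq R\preceq\eta\,\mathrm{Id}$.

Let $g_k>\eta$. By Weyl's inequality, the $k$-th eigenvalue $\mu$ of $\Sigma(I)$ lies in $[\lambda_k-\eta,\lambda_k]$. So $\delta:=|\lambda_k-\mu-\eta/2|\le\eta/2$. Let $z$ be a unit eigenvector for $\mu$, at angle $\theta$ to the axis of $\alpha^k$. Then
$$\delta^2\cos^2\theta+(g_k-\delta)^2\sin^2\theta\le\big\|\big(\Sigma-(\mu+\tfrac\eta2)\mathrm{Id}\big)z\big\|^2=\big\|(R-\tfrac\eta2\mathrm{Id})z\big\|^2\le\frac{\eta^2}4 .$$
If $\theta\ge45^\circ$, the left side would be at least $g_k^2/4>\eta^2/4$. So $\theta<45^\circ$. Minimizing over $\delta$ shows that the left side is at least $g_k^2\sin^2\theta\cos^2\theta$, and (2.3) follows. $\square$

**Proof of Theorem 2.1(ii) and (iii).** Part (iii) was proved in Example 3. For (ii), let $\lambda_1=1$ and $T\le1$. Then
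$$\tau_2\le T-\lambda_2\le T(1-\lambda_2)=Tg_1 .$$
For large $d$, Theorem 2.3 with $r=2$ and Example 1 give
$$\arctan\frac T{2\sqrt{d(d-1)}}\le\Theta_d(\rho)\le\frac12\arcsin\frac T{(\sqrt d-\sqrt2)^2}.$$
Hence $d\,\Theta_d(\rho)\to T/2$.

The bound $\Theta_2(1/2)\ge30^\circ$ is in Example 2, so only $d=3$ remains. Apply the Proposition with $N=1$ and $u_k=\lambda_k/\tau_2$ for $k\ge3$. Put
$$H=-2vv'+\sum_{k\ge3}F_t(u_k)\alpha^k(\alpha^k)' .$$
Since $\tau_2\le g_1$, we have $H\preceq g_1\Sigma^{-1}-2vv'$. By (A.7) and (F3), there is $I\in\mathcal I_3$ with
$$2(v'x)^2\le g_1\,x'\Sigma^{-1}x\qquad\text{for all $x$ that vanish on $I$.}$$

Let $\mu$ be the largest eigenvalue of $\Sigma(I)$, with unit eigenvector $z$ at angle $\theta$ to the axis of $v$. Put $\delta=(1-\mu)/g_1$. Taking $x=Rv$ and using (A.8) gives $v'Rv\le g_1/2$, so $\delta\le1/2$. Taking $x=Rz=(\Sigma-\mu\,\mathrm{Id})z$ gives
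$$2\delta^2\cos^2\theta\le\frac{z'Rz}{g_1}=\frac{z'\Sigma z-\mu}{g_1}\le\delta-\sin^2\theta .$$
Thus $\sin^2\theta\le1/2$, and
$$\sin^2\theta\le\delta-2\delta^2\cos^2\theta\le\frac1{8\cos^2\theta}.$$
So $\theta\le45^\circ$ and $\sin^22\theta\le1/2$, which means $\theta\le22.5^\circ$. $\square$
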